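# Sharp residual rates for forward-backward splitting with a vanishing nonexpansive term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nTx_n+(1-\alpha_n)J^A_{r_n}(x_n-r_nBx_n)$ in a Hilbert space, where the nonexpansive mapping $T$ fixes some zero of $A+B$ and the steps lie in the usual range. Suppose that $\alpha_n\sim cn^{-a}$ and that the relative increments of $\alpha_n$ and $r_n$ are $O(n^{-s})$, with $0<a\le1$ and $0\le s\le1$. Put $\gamma=\min\{(1-2a)/4,(2s-3a)/8\}$. For $\gamma\ge0$ we prove that $\|x_n-Tx_n\|=o(n^{-\gamma})$ and that this rate is optimal over the class. For $\gamma<0$ we construct examples in which $\|x_n-Tx_n\|$ does not tend to zero, although the iterates converge weakly to a fixed point of $T$. For every $a<1$, such a failure occurs with linear data and suitable steps $r_n\to1$.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

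*Key words and phrases.* Inclusion problem, forward-backward splitting, asymptotic regularity, lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space. Let $A:H\to2^H$ be maximal monotone, let $B:H\to H$ be $\kappa$-inverse strongly monotone, and let $T:H\to H$ be nonexpansive. We consider the problem of finding a point of
$$\Omega=(A+B)^{-1}(0)\cap \mathrm{Fix}(T),\tag{1.1}$$
which is assumed to be nonempty.

Zeros of $A+B$ are usually computed by forward-backward splitting [10]. Shehu and Cai [14] combined this method with a contractive viscosity term. Luo [11] replaced the contraction by $T$ and proposed
$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)S_nx_n,\qquad S_n=J^A_{r_n}(I-r_nB),\tag{1.2}$$
where $J_r^A=(I+rA)^{-1}$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Theorem 3.1 of [11] asserts weak convergence to a point of $\Omega$ in a class of Banach spaces that contains the Hilbert spaces. Step 2 of its proof asserts that $\|x_n-Tx_n\|\to0$. We ask when this holds, and at what rate.

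For a single averaged mapping, the residual has the sharp order $n^{-1/2}$; see [1, 4, 5, 6]. Those results do not separate the contributions of $T$ and $S_n$, which may cancel in (1.2). Moudafi [12] studied a relaxed form of (1.2), but he assumed that $\|x_{n+1}-x_n\|$ is negligible compared with the weight of $T$. We know of no earlier sharp bound for the separate residuals of (1.2).

We use the following conditions, with $0<a\le1$ and $0\le s\le1$:

- **(C0)** $0<\liminf r_n\le\limsup r_n<2\kappa$;
- **(C1)** $\alpha_n\in(0,1)$ and $n^a\alpha_n\to c\in(0,\infty)$;
- **(C2)** $|r_{n+1}-r_n|+|\alpha_{n+1}-\alpha_n|/\alpha_n=O(n^{-s})$.

For $s=0$, condition (C2) adds no restriction. Put
$$\gamma_1=\frac{1-2a}{4},\qquad\gamma_2=\frac{2s-3a}{8},\qquad\gamma=\min\{\gamma_1,\gamma_2\}.$$
Under (C0)–(C2) with $\gamma\ge0$, we prove that
$$\|x_n-Tx_n\|=o(n^{-\gamma}),\qquad\|x_n-S_nx_n\|=o(\alpha_nn^{-\gamma}),\tag{1.3}$$
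and that both estimates are optimal over this class. For $\gamma<0$ the first residual need not vanish. Thus (C0)–(C2) guarantee $\|x_n-Tx_n\|\to0$ exactly when
$$a\le\tfrac12\quad\text{and}\quad s\ge\tfrac32a.$$

In particular, with the variable steps allowed in [11], the assertion in Step 2 there fails for every sequence of weights satisfying (C1). We show by another argument that weak convergence remains true in Hilbert spaces. Our upper bounds are proved only in Hilbert spaces, while the lower bounds limit any theorem for the larger class in [11].

There are two constructions. The first moves a bump function along the line at decreasing speed. It follows the idea behind the examples of Genel and Lindenstrauss [7], Hundal [8] and, most closely, Bauschke and Tung [3]. The second uses small oscillations of the steps to compress the bump and widen it again, much as in phase locking. It is linear and produces the exponent $\gamma_2$. Failure of norm convergence for products of linear contractions is known from a different construction with projections [9].

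Section 2 contains the lemmas, Section 3 the upper and lower bounds, and Section 4 some concrete choices of parameters.

## 2. Preliminaries

The hypothesis on $B$ means that $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$. The mapping $I-T$ has the same property with constant $1/2$. We write $U\lesssim V$ if $U\le CV$ for a constant $C$, and $U\asymp V$ if also $V\lesssim U$.

**Lemma 2.1** ([2]; for (ii), [13]). *The following hold in a Hilbert space.*

(i) *Every monotone operator has a maximal monotone extension. The resolvents of a maximal monotone operator are everywhere defined and nonexpansive.*

(ii) *Every densely defined linear monotone operator has a linear maximal monotone extension.*

(iii) *The graphs of $A+B$ and $I-T$ are sequentially weak-strong closed.*

(iv) *If $\|x_n-p\|$ converges for every $p\in\Omega$, then $\{x_n\}$ has at most one weak cluster point in $\Omega$.*

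For the sequence (1.2), put
$$f_n=\frac{x_n-S_nx_n}{r_n},\qquad g_n=x_n-Tx_n,\qquad E_n=\|f_n\|^2+\alpha_n\|g_n\|^2 .$$
By the definition of the resolvent,
$$f_n-Bx_n\in A(x_n-r_nf_n).\tag{2.1}$$

**Lemma 2.2.** *Assume (C0) and $\alpha_n\to0$. For all large $n$, all $z\in(A+B)^{-1}(0)$ and all $p\in\Omega$, we have $\|S_nx_n-z\|\le\|x_n-z\|$ and*
$$E_n\lesssim\|x_n-p\|^2-\|x_{n+1}-p\|^2.\tag{2.2}$$
*Hence $\|x_n-p\|$ converges and $\sum E_n<\infty$.*

*Proof.* Let $D=Bx_n-Bz$. Comparing (2.1) with $-Bz\in Az$ gives
$$\langle f_n,x_n-z\rangle\ge r_n\|f_n\|^2-r_n\langle D,f_n\rangle+\kappa\|D\|^2\ge r_n\Big(1-\frac{r_n}{4\kappa}\Big)\|f_n\|^2 .$$
Therefore $\|S_nx_n-z\|^2\le\|x_n-z\|^2-r_n^2(1-\frac{r_n}{2\kappa})\|f_n\|^2$. Taking $z=p$ and expanding the convex combination in (1.2), we get
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge(1-\alpha_n)\Big[r_n^2\Big(1-\frac{r_n}{2\kappa}\Big)\|f_n\|^2+\alpha_n\|g_n-r_nf_n\|^2\Big].$$
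This implies (2.2). ∎

Write $L^2=L^2(\mathbb R)$. The next lemma converts an approximate orbit that crosses certain intervals quickly into a true orbit with large residuals. To treat both residuals at once, put
$$R_n=\min\{\|x_n-Tx_n\|,\ \|x_n-S_nx_n\|/\alpha_n\}.$$

**Lemma 2.3.** *Assume (C1) and let $r_n>0$. Let $A_0$ be maximal monotone on $L^2$ with $0\in A_00$, and let $T_0$ be linear and nonexpansive on $L^2$. Let $X_n\in L^2$ be unit vectors, and set*
$$e_n=\|X_{n+1}-\alpha_nT_0X_n-(1-\alpha_n)J^{A_0}_{r_n}X_n\|.$$
*Let $W_k$ be disjoint intervals and let $n_k\to\infty$ be such that $X_{n_k-1}$ and $X_{n_k}$ vanish outside $W_k$. Put $I_k=\{n:1_{W_k}X_n\ne0\}$, and suppose that $\theta_k\in[0,1]$ satisfy*
$$\sum_ne_n+\sum_k\theta_k^2\sum_{n\in I_k}\alpha_n\le\frac14.\tag{2.3}$$
*Then there are data on $H=L^2\oplus L^2$ with*
$$B=0,\qquad T\text{ linear},\qquad0\in\Omega,\qquad\|x_1\|=1,\tag{2.4}$$
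*such that $R_{n_k}\ge\theta_k/2$ for all large $k$. If $A_0$ is linear, then $A$ has linear graph.*

*Proof.* Let $\theta=\sum_k\theta_k1_{W_k}$ and define
$$T(u,y)=\big(T_0(\sqrt{1-\theta^2}\,u),\ \theta u\big).$$
This mapping is linear and nonexpansive. Let $A(u,0)=A_0u\times L^2$, and let $A(u,y)=\emptyset$ for $y\ne0$. Then $A$ is maximal monotone and $J^A_r(u,y)=(J_r^{A_0}u,0)$.

Starting from $x_1=(X_1,0)$, the iterates $x_n=(u_n,y_n)$ satisfy
$$u_{n+1}=\alpha_nT_0(\sqrt{1-\theta^2}\,u_n)+(1-\alpha_n)J^{A_0}_{r_n}u_n,\qquad y_{n+1}=\alpha_n\theta u_n .$$
The map $u_n\mapsto u_{n+1}$ is nonexpansive and fixes $0$. Hence $\|u_n\|\le1$ and
$$\|u_{n+1}-X_{n+1}\|\le\|u_n-X_n\|+e_n+\alpha_n\|\theta^2X_n\|.$$
By (2.3), $\|u_n-X_n\|\le1/4$ for all $n$. For $n=n_k$, restricting the second components to $W_k$ gives
$$\|x_n-Tx_n\|\ge\theta_k\big(\tfrac34-\alpha_{n-1}\big),\qquad\|x_n-S_nx_n\|\ge\tfrac34\alpha_{n-1}\theta_k .$$
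The conclusion follows from (C1). ∎

The operator $B=0$ is $\kappa$-inverse strongly monotone for every $\kappa$. So for the data (2.4), neither (C0) nor the step condition of [11] requires more than that the steps be bounded and bounded away from zero.

## 3. Main results

### 3.1. Upper bounds

**Theorem 3.1.** *Let $H$ be a Hilbert space and $\Omega\neq\emptyset$. If (C0)–(C2) hold and $\gamma\ge0$, then the sequence (1.2) satisfies (1.3).*

*Proof.* Put
$$h_n=(1-\alpha_n)r_n,\qquad\beta_n=\alpha_n/h_n,\qquad d_n=f_n+\beta_ng_n,$$
so that $x_{n+1}-x_n=-h_nd_n$. We take $n$ large, write $\Delta$ for the increment from $n$ to $n+1$, and set $\Delta B=Bx_{n+1}-Bx_n$.

**Step 1.** We estimate the effect of a change of step.

Apply monotonicity to (2.1) at $n$ and $n+1$:
$$\langle\Delta f-\Delta B,\ \Delta x-r_n\Delta f-(\Delta r)f_{n+1}\rangle\ge0 .$$
Since $\langle\Delta B,\Delta x\rangle\ge\kappa\|\Delta B\|^2$, it follows that
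$$\langle\Delta f,\Delta x\rangle\ge\frac{r_n}2\|\Delta f\|^2+\frac{r_n}2\|\Delta f-\Delta B\|^2+\Big(\kappa-\frac{r_n}2\Big)\|\Delta B\|^2+\Delta r\,\langle\Delta f-\Delta B,f_{n+1}\rangle .$$
By (C0), the second and third terms together are at least $\rho(\|\Delta f\|^2+\|\Delta f-\Delta B\|^2)$ for a fixed $\rho>0$. Young's inequality gives
$$\langle\Delta f,\Delta x\rangle\ge\Big(\frac{r_n}2+\rho\Big)\|\Delta f\|^2-\frac{(\Delta r)^2}{4\rho}\|f_{n+1}\|^2.\tag{3.1}$$

**Step 2.** We show that $\|d_n\|=o(n^{-a-2\gamma})$.

We have $\Delta d=\Delta f+\beta_{n+1}\Delta g+(\Delta\beta)g_n$ and $d_n=-\Delta x/h_n$. Use (3.1), $h_n\le r_n$ and $\langle\Delta g,\Delta x\rangle\ge\frac12\|\Delta g\|^2$. For a fixed $\rho'>0$ we obtain
$$2\langle\Delta d,d_n\rangle\le-(1+\rho')\|\Delta f\|^2-\frac{\beta_{n+1}}{h_n}\|\Delta g\|^2+C(\Delta r)^2\|f_{n+1}\|^2+2|\Delta\beta|\,\|g_n\|\,\|d_n\|.$$
Also,
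$$\|\Delta d\|^2\le(1+\rho')\|\Delta f\|^2+C\beta_{n+1}^2\|\Delta g\|^2+C(\Delta\beta)^2\|g_n\|^2 .$$
Add these inequalities. The terms in $\Delta f$ cancel, and those in $\Delta g$ have a nonpositive sum because $\beta_n\to0$. For the remaining terms we have
$$|\Delta\beta|\lesssim n^{-a-s},\qquad\|g_n\|\lesssim n^{a/2}E_n^{1/2},\qquad\|d_n\|\lesssim E_n^{1/2}.$$
Moreover $(\Delta r)^2\lesssim n^{-2s}\le n^{-s-a/2}$, since $s\ge3a/2$. Therefore
$$\|d_{n+1}\|^2\le\|d_n\|^2+Cn^{-s-a/2}(E_n+E_{n+1}).$$
As in the usual argument for monotone summable sequences (cf. [6]), sum this from $j$ to $n-1$ and average over $n/2\le j\le n$. By Lemma 2.2,
$$\|d_n\|^2\lesssim\big(n^{-1}+n^{-s-a/2}\big)\sum_{j\ge n/2}E_j=o(n^{-2a-4\gamma}).$$

**Step 3.** We separate the two residuals.

Since $\{x_n\}$ is bounded, (2.2) gives $\alpha_n\|g_n\|^2\lesssim\|\Delta x\|\lesssim\|d_n\|$. Thus $\|g_n\|=o(n^{-\gamma})$. Finally,
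$$\|f_n\|\le\|d_n\|+\beta_n\|g_n\|=o(n^{-a-\gamma}),$$
because $\gamma\ge0$. ∎

Weak convergence does not require $g_n\to0$. The following argument proves the conclusion of [11, Theorem 3.1] in Hilbert spaces without it.

**Proposition 3.2.** *Let $H$ be a Hilbert space and $\Omega\ne\emptyset$. If (C0) holds, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* By Lemma 2.2, $f_n\to0$ and $\liminf\|g_n\|=0$. By (2.1) and Lemma 2.1, every weak cluster point is a zero of $A+B$, and exactly one of them, say $p$, lies in $\Omega$.

Suppose that $x_{n_j}\rightharpoonup z\ne p$. Put $\varphi_n=\langle x_n-p,z-p\rangle/\|z-p\|^2$, so that $\varphi_{n_j}\to1$. There is $\delta>0$ such that $\varphi_n<1/2$ whenever $n$ is large and $\|g_n\|<\delta$. Otherwise there would be a second cluster point in $\Omega$.

Let $m_j$ be the first index $m\ge n_j$ with $\|g_m\|<\delta$. For large $i$ we have $\|x_{i+1}-z\|\le\|x_i-z\|+\alpha_i\|g_i\|$. Hence
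$$\|x_{m_j}-z\|\le\|x_{n_j}-z\|+\delta^{-1}\sum_{i\ge n_j}E_i .$$
Since $\|x_n-p\|$ converges, this gives $\varphi_{m_j}\ge\varphi_{n_j}-o(1)$, a contradiction. ∎

### 3.2. Lower bounds

Fix an even function $\psi\in C_c^\infty(-1,1)$ that is nonincreasing on $[0,\infty)$ and has $\|\psi\|_{L^2}=1$. Both constructions have stages $k\ge K$, where $K$ is chosen large at the end. Implicit constants do not depend on $K$.

**Theorem 3.3.** *Assume (C1), let $r_n\equiv1$, and let $0<\varepsilon_n\to0$. There are data satisfying (2.4) such that $R_n\ge\min\{1/2,\ \varepsilon_nn^{-\gamma_1}\}$ for infinitely many $n$.*

*Proof.* Choose integers $n_k\ge2$ with $n_{k+1}\ge4n_k$ and $\varepsilon_{n_k}\le1/(2k^2)$. For $t\ge0$, put
$$v(t)=\sum_{k\ge K}k^{-2}n_k^{-1/2}e^{-t/n_k},\qquad z(t)=\int_0^tv,\qquad X(t)=\psi(\cdot-z(t)).$$
The function $v$ is decreasing, and $v(0)+\|v\|_{L^2(0,\infty)}\lesssim1/K$.

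**Step 1.** We define the operators.

Let $\Phi(d)=\langle\psi,\psi(\cdot-d)\rangle$. For $d\ge0$,
$$\Phi'(d)=\int_0^\infty\psi'(\xi)\big(\psi(\xi-d)-\psi(\xi+d)\big)\,d\xi\le0 .$$
Hence, for $t>t'$,
$$\langle-\dot X(t)+\dot X(t'),X(t)-X(t')\rangle=(v(t)-v(t'))\,\Phi'(z(t)-z(t'))\ge0 .$$
Also $\langle\dot X(t),X(t)\rangle=0$. So the pairs $(X(t),-\dot X(t))$, together with $(0,0)$, form a monotone set. Let $A_0$ be a maximal monotone extension, and let $T_0=I$.

**Step 2.** We estimate the errors.

Put $t_n=\sum_{j<n}(1-\alpha_j)$ and $X_n=X(t_n)$. Since $X(t+1)=J_1^{A_0}(X(t+1)-\dot X(t+1))$, Taylor's formula gives
$$\|J_1^{A_0}X(t)-X(t+1)\|\le\int_t^{t+1}\|\ddot X\|.$$
The same integral bounds the error of linear interpolation of $X$ on $[t,t+1]$. Thus $e_n\le2\int_{t_n}^{t_n+1}\|\ddot X\|$. These intervals have bounded overlap, and $\|\ddot X\|\lesssim v^2+|v'|$. Therefore $\sum e_n\lesssim1/K$.

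**Step 3.** We apply Lemma 2.3.

Let $W_k=[z(t_{n_k})-2,\ z(t_{n_k})+2]$. For large $K$ and $n<2n_k$,
$$k^{-2}n_k^{-1/2}\lesssim z(t_{n+1})-z(t_n)\le1 .$$
Since $k^2\sqrt{n_k}=o(n_k)$, the intervals $W_k$ are disjoint, and $|n-n_k|\lesssim k^2\sqrt{n_k}$ for $n\in I_k$. Both $X_{n_k-1}$ and $X_{n_k}$ vanish outside $W_k$.

Take $\theta_k=\min\{1,k^{-2}n_k^{-\gamma_1}\}$. Then
$$\theta_k^2\sum_{n\in I_k}\alpha_n\lesssim k^{-4}n_k^{a-1/2}\cdot k^2n_k^{1/2-a}=k^{-2}.$$
So (2.3) holds for large $K$, and Lemma 2.3 gives the assertion along $\{n_k\}$. ∎

In that construction the speed never increases. The next one accelerates the orbit through the term $|\Delta\beta|\,\|g_n\|\,\|d_n\|$ in the proof of Theorem 3.1.

**Theorem 3.4.** *Assume (C1), let $a/2<s<1-a/2$, and let $0<\varepsilon_n\to0$. There are positive steps with*
$$r_n\to1,\qquad|r_{n+1}-r_n|\lesssim n^{-s}+|\alpha_{n+1}-\alpha_n|/\alpha_n,\tag{3.2}$$
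*and data satisfying (2.4), with $A$ having linear graph, such that $R_n\ge\min\{1/2,\ \varepsilon_nn^{-\gamma_2}\}$ for infinitely many $n$.*

*Proof.* Choose positive integers $k_1<k_2<\cdots$ such that $\varepsilon_n\le j^{-2}$ for $n\ge2^{k_j-1}$. Put $M_{k_j}=j$, and $M_k=k$ for all other $k$. Then $1\le M_k\le k$ and $\sum M_k^{-2}<\infty$. Fix $\chi\in C_c^\infty(1/4,3/4)$ with $\int(\chi')^2=1$.

**Step 1.** We construct smooth functions $w$, $b$ and $\ell>0$ on $\mathbb R$ with
$$(\log\ell)'=-w'b.\tag{3.3}$$
The function $\ell$ will be the width of the bump.

Stage $k$ occupies $[N,2N]$, where $N=2^k$. Within it, write
$$M=M_k,\qquad q=M^{-1}N^{-a/2},\qquad L=MN^{a/4+s/2}.$$
Note that $L<k\sqrt N$, and that $e^q\le2$ for large $K$.

A *cell* starting at time $\tau$, with current width $\lambda=\ell(\tau)$, is the interval $[\tau,\tau+P]$, where
$$P=M^{-1}N^s(\lambda/L)^{3/2}.$$
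On this cell we set
$$w(t)=M^{-1}N^{-a}\chi\Big(\frac{t-\tau}P\Big),\qquad b(t)=\pm N^{a/2}\chi'\Big(\frac{t-\tau}P\Big).$$
By (3.3), $\ell$ changes monotonically across the cell by the factor $e^{\mp q}$. Outside the cells, put $w=b=0$.

Let $\ell=K2^{K/2}$ for $t\le2^K$. Inductively, stage $k$ begins with $k\sqrt N\le\ell(N)\le2k\sqrt N$. Starting at $N$, place consecutive cells with the sign $+$ until one ends with $\ell\le L$. Call its right endpoint $c_k$. Then place consecutive cells with the sign $-$ until one ends with $\ell\ge(k+1)\sqrt{2N}$.

The starting widths $\lambda$ of these cells form two geometric progressions, with ratios $e^{\mp q}$, in $[L/2,6k\sqrt N]$. Summing over the cells of stage $k$ gives
$$\sum(L/\lambda)^{1/2}\lesssim q^{-1},\qquad\sum P\lesssim\frac{N^s}{qM}\Big(\frac{k\sqrt N}L\Big)^{3/2}\le k^{3/2}N^{3/4+(a+2s)/8}=o(N).\tag{3.4}$$
Here we used $a+2s<2$. So for large $K$ the cells fit into the stage, and the induction continues.

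The definitions also give
$$\frac P{\lambda^2}=\frac q{M^2}\Big(\frac L\lambda\Big)^{1/2},\qquad\frac\lambda P\le\delta_k\Big(\frac L\lambda\Big)^{1/2},\qquad\text{where }\delta_k=k^2N^{a/4-s/2}.\tag{3.5}$$
Since $s>a/2$, we have $\sum\delta_k<\infty$. In particular, $\lambda/P$ is uniformly small for large $K$.

**Step 2.** We define the steps.

By (3.4), there is a smooth function $\zeta$ on $[1,\infty)$ with $0\le\zeta'\le2$ that is constant on the union of the cells of each stage, and for which $\zeta(t)/t$ tends to $1$ and is uniformly close to $1$ when $K$ is large. Indeed, let $\zeta$ follow the identity, pause during the cells, and catch up immediately afterwards.

Put $\beta=c\,\zeta^{-a}+w$. Since $M_k\to\infty$ and $P\gtrsim N^s/M$, for large $K$ we have
$$\beta(t)\asymp t^{-a},\qquad t^a\beta(t)\to c,\qquad|\beta'(t)|/\beta(t)\lesssim t^{-s}.\tag{3.6}$$
Define $t_1=1$ and
$$h_n=\frac{\alpha_n}{\beta(t_n)},\qquad t_{n+1}=t_n+h_n,\qquad r_n=\frac{h_n}{1-\alpha_n}.\tag{3.7}$$

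Then $h_n\asymp(t_n/n)^a$. As $a<1$, induction gives $t_n\asymp n$, and so $h_n\asymp r_n\asymp1$. Moreover $h_n=(1+o(1))(t_n/n)^a$. By the Stolz–Cesàro inequalities, $\Lambda=\limsup t_n/n$ satisfies $\Lambda\le\Lambda^a$, so $\Lambda\le1$. In the same way, $\liminf t_n/n\ge1$. Thus $t_n\sim n$ and $r_n\to1$. Taking logarithms in (3.7) and using (3.6) proves the rest of (3.2).

**Step 3.** We define the operators and the approximate orbit.

For a smooth function $F$, put $D_Fu=Fu'+\frac12F'u$ on $C_c^\infty(\mathbb R)$. Then $\langle D_Fu,u\rangle=\frac12\int(Fu^2)'=0$. By Lemma 2.1(ii), $D_{1-\beta b}$ and $D_b$ have linear maximal monotone extensions $A_0$ and $Y$. Here $\beta b$ is zero outside the cells. Let $T_0=J_1^Y$.

For $u\in C_c^\infty(\mathbb R)$ we have $(I+rD_F)(u-rD_Fu)=u-r^2D_F^2u$. Hence
$$\|T_0u-u+D_bu\|\le\|D_b^2u\|,\qquad\|J_r^{A_0}u-u+rD_{1-\beta b}u\|\le r^2\|D_{1-\beta b}^2u\|.\tag{3.8}$$

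Define the unit vectors
$$X(t)(\xi)=\ell(t)^{-1/2}\psi\Big(\frac{\xi-t}{\ell(t)}\Big),\qquad X_n=X(t_n),$$
and the functions
$$U_t(\xi)=1+\frac{\ell'(t)}{\ell(t)}(\xi-t),\qquad V_t(\xi)=1+(\beta(t)-\beta(\xi))\,b(\xi).$$
Differentiation gives $\dot X(t)=-D_{U_t}X(t)$. By (3.7),
$$\alpha_nD_b+(1-\alpha_n)r_nD_{1-\beta b}=h_nD_{V_{t_n}}.$$
So (3.8) and Taylor's formula imply
$$e_n\lesssim\alpha_n\|D_b^2X_n\|+\|D_{1-\beta b}^2X_n\|+\sup_{[t_n,t_{n+1}]}\|\ddot X\|+\|D_{V_{t_n}-U_{t_n}}X_n\|.\tag{3.9}$$

**Step 4.** We sum the errors.

The functions $w$ and $b$ are supported in the middle halves of the cells, and $\lambda/P$ is small. Hence the support of $X(t)$ meets the middle half of a cell only if $t$ belongs to that cell.

Suppose that $t=t_n$ lies in a cell of stage $k$. Then $\alpha_n\asymp N^{-a}$ and $\|\partial_\xi^jX_n\|\lesssim\lambda^{-j}$ for $j=0,1,2$. On the support of $X_n$, for the same $j$,
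$$|b^{(j)}|\lesssim N^{a/2}P^{-j},\qquad|w^{(j)}|\lesssim M^{-1}N^{-a}P^{-j},\qquad|(1-\beta b)^{(j)}|\lesssim P^{-j}.$$
We also have $\lambda\le P$ and
$$D_F^2u=F^2u''+2FF'u'+\big(\tfrac12FF''+\tfrac14(F')^2\big)u .$$
Thus the first two terms in (3.9) are $O(\lambda^{-2})$. By (3.3), $|\ell'|\lesssim\lambda/P$ and $|\ell\ell''|\lesssim(\lambda/P)^2$, so the third term is also $O(\lambda^{-2})$.

For the last term, recall that $\zeta$ is constant on the cell. Therefore $V_t=1+(w(t)-w)b$ on $[t-\ell(t),t+\ell(t)]$. By (3.3), $U_t$ is exactly the tangent line of $V_t$ at $\xi=t$. Since $|V_t''|\lesssim q/P^2$ on this interval, we have there
$$|V_t-U_t|\lesssim q\lambda^2/P^2,\qquad|V_t'-U_t'|\lesssim q\lambda/P^2 .$$
So the last term in (3.9) is $O(q\lambda/P^2)$.

A cell contains $O(P)$ of the times $t_n$. By (3.4) and (3.5), the total error from the cells of stage $k$ is at most a constant times
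$$\sum\Big(\frac P{\lambda^2}+\frac{q\lambda}P\Big)\lesssim M_k^{-2}+\delta_k .$$

If $t_n$ lies in no cell, then $b=0$ on the support of $X_n$, and $\ell$ is constant on $[t_n,t_{n+1}]$. Thus $e_n\lesssim\ell(t_n)^{-2}$. These indices contribute $O(k^{-2})$ in stage $k$, and $O(K^{-2})$ before the first stage. Altogether,
$$\sum_ne_n\lesssim\sum_{k\ge K}\big(M_k^{-2}+\delta_k+k^{-2}\big).\tag{3.10}$$

**Step 5.** We apply Lemma 2.3.

Let $W_k=[c_k-2L,c_k+2L]$, and let $n_k$ be the first index with $t_{n_k}\ge c_k$. Then $n_k\sim c_k\sim2^k$, and the $W_k$ are disjoint for large $K$.

By (3.5), $\ell$ is constant and at most $L$ on $[c_k-3L,c_k+3L]$. Hence $X_{n_k-1}$ and $X_{n_k}$ vanish outside $W_k$. Since $|\ell'|<1$, both functions $t\pm\ell(t)$ are increasing. So $n\in I_k$ implies $|t_n-c_k|\le3L$.

Take $\theta_k=\min\{1,M^{-3/2}N^{-\gamma_2}\}$. Then
$$\theta_k^2\sum_{n\in I_k}\alpha_n\lesssim M^{-3}N^{3a/4-s/2}\cdot LN^{-a}=M^{-2}.$$
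Together with (3.10), this proves (2.3) for large $K$.

For $k=k_j$ and $n=n_k$ with $j$ large, we have $M=j$, $\varepsilon_n\le j^{-2}$ and $n\sim N$. Lemma 2.3 now gives
$$R_n\ge\theta_k/2\ge\min\{1/2,\ \varepsilon_nn^{-\gamma_2}\}.\qquad∎$$

**Corollary 3.5.** *Let $0\le s\le1$, and let $\{\alpha_n\}$ satisfy (C1) and $|\alpha_{n+1}-\alpha_n|=O(\alpha_nn^{-s})$.*

(i) *Let $\gamma\ge0$ and $0<\varepsilon_n\to0$. There are steps satisfying (C0) and (C2), and data satisfying (2.4), such that for infinitely many $n$*
$$\|x_n-Tx_n\|\ge\varepsilon_nn^{-\gamma}\quad\text{and}\quad\|x_n-S_nx_n\|\ge\varepsilon_n\alpha_nn^{-\gamma}.$$

(ii) *Let $\gamma<0$. There are such steps and data with $\limsup\|x_n-Tx_n\|\ge1/2$.*

*Proof.* For (ii), take $\varepsilon_n=1/\log(n+1)$. If $\gamma_1<0$ or $\gamma_1\le\gamma_2$, apply Theorem 3.3.

Otherwise $a\le1/2$ and $s<1-a/2$. If $s\ge a$, apply Theorem 3.4. If $s<a$, we are in case (ii), and we apply Theorem 3.4 with $a$ in place of $s$. The corresponding exponent $-a/8$ is still negative, and (3.2) implies (C2). ∎

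## 4. Examples

**Example 4.1.** The first experiment in [11] uses $\alpha_n=1/(1000n+1)$ and a constant step. Here $a=1$. By Theorem 3.3, after rescaling $A$ to match the step, there is a problem with these parameters for which $\|x_n-Tx_n\|\ge1/2$ infinitely often. By Proposition 3.2, its iterates still converge weakly to a point of $\Omega$.

**Example 4.2.** Let $\alpha_n=(n+1)^{-1/4}$, assume (C0), and let $|r_{n+1}-r_n|=O(n^{-s})$. The optimal guarantees in Hilbert spaces are as follows.

| Range of $s$ | Guarantee for $\lVert x_n-Tx_n\rVert$ |
|---|---|
| $7/8\le s\le1$ | $o(n^{-1/8})$ |
| $3/8\le s<7/8$ | $o(n^{-(8s-3)/32})$ |
| $0\le s<3/8$ | need not tend to $0$, even for linear data and $r_n\to1$ |

With a constant step, the optimal rate for $\|x_n-S_nx_n\|$ is $o(n^{-3/8})$. The term $\alpha_nT$ therefore destroys the $o(n^{-1/2})$ rate of plain forward-backward splitting [6]. The best iterate behaves differently from the last one: for every $s$, Lemma 2.2 gives $\min_{j\le n}\|x_j-Tx_j\|=o(n^{-3/8})$.

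**Example 4.3.** Let $r_n\equiv1<2\kappa$, and assume (C1) with $a\le1/2$. By Theorem 3.1 with $s=3a/2$, the condition
$$|\alpha_{n+1}-\alpha_n|=O(\alpha_n^{5/2})$$
implies $\|x_n-Tx_n\|\to0$.

The exponent $5/2$ cannot be lowered. Take $a<s<3a/2$, and in the proof of Theorem 3.4 define the weights instead of the steps:
$$\alpha_n=\frac{\beta(t_n)}{1+\beta(t_n)},\qquad t_{n+1}=t_n+1-\alpha_n .$$
Then (3.7) holds with $r_n=1$. By (3.6), we have $t_n\sim n$, $\alpha_n\sim cn^{-a}$ and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^{1+s/a})$. Steps 3–5 are unchanged and give $\limsup\|x_n-Tx_n\|\ge1/2$. The exponent $1+s/a$ can be taken arbitrarily close to $5/2$.
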